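\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[parfill]{parskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\C}{\mathbb{C}}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\tr}{tr}

\title{Lower Bounds on the Leading Constant for Generic Encoding Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A recursive bilinear algorithm must apply Kronecker powers of a $t\times s$ encoding matrix $X$. Alman and Yu showed by counting that, for most $X$ over $\mathbb{F}_2$, optimizing a single level of the recursion leaves a leading constant of roughly $s$, even with sparse decompositions. They then obtained a far smaller constant by treating $k$ levels together using rectangular matrix multiplication. Counting gives no lower bound once $k\ge2$.

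We prove lower bounds for $k\ge 2$ levels when $X$ is a generic complex matrix with $t\ge 2s$. They allow circuits of any depth, arbitrary precomputed constants, and arbitrary sparse decompositions of $X^{\otimes k}$. For fixed $k$ and $t=s^{1+o(1)}$, the best leading constant is $s^{\omega(1,1,k-1)-k\pm o(1)}$, so the reduction to rectangular matrix multiplication is optimal. For $k=2$ and $t=s^{\beta}$, the constant is $s^{o(1)}$ if and only if $\omega(\beta,1,\beta)=2\beta$. Assuming the recently announced formula for the rectangular exponents, the first answer is $s^{1/(4(k-1))\pm o(1)}$ and the second is $\beta\ge2$.

We also construct matrix multiplication identities, with four times the minimum number of products, whose encoders inherit the resulting circuit lower bounds. For each fixed $k\ge 2$, we determine up to $s^{o(1)}$ the worst-case leading constant for $k$th powers of general $s\times s\times s$ tensors, against all arithmetic circuits. For the shapes that come from square matrix multiplication, our unrestricted bounds stop at $k=2$. There we settle larger $k$ only for methods that apply one level to an unstructured batch.
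\end{abstract}

\section{Introduction}

Strassen~\cite{Str69} turned an identity for $2\times2$ matrices into a subcubic algorithm by recursion, and the same can be done with any identity that multiplies $n\times n$ matrices using $t$ products. With $j$ levels of recursion, the algorithm performs $t^j$ multiplications. The rest of its work consists of applying the $j$th Kronecker powers of two encoding matrices and one decoding matrix. An encoding matrix $X$ has $t$ rows and $s=n^2$ columns. If it is dense, the usual way of applying $X^{\otimes j}$, due to Yates~\cite{Yat37}, costs about $s\cdot t^j$ operations. The leading constant is then about $s$.

The alternative basis and sparse decomposition methods~\cite{KS20,BS19} lower this constant by factoring $X=SW$, where $S$ has $r<t$ columns and is cheap to apply. The cost of $W^{\otimes j}$ is of lower order, and the leading constant becomes $T(S)/(t-r)$, where $T(S)$ is the number of operations needed to apply $S$. Alman and Yu~\cite[Appendix B]{AY} proved that for most matrices $X$ over $\mathbb{F}_2$, no factorization brings this ratio below $\Omega(s/\log s)$.

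Their main result escapes this barrier. At each level the same matrix $X$ is applied to many vectors, so a level is itself a rectangular matrix product. By using a fast algorithm for that product, they obtain a leading constant of $2^{O((\log n)^{2/3+\varepsilon})}$ once about $(\log n)^{\varepsilon}$ levels are available~\cite[Theorem 6.3]{AY}.

This reduction appears to give away a great deal. It treats $X$ as an input, although $X$ is known in advance and may be preprocessed without limit. It treats the vectors as arbitrary, although they were produced by other copies of $X$. It also makes no use of sparse decompositions. Could one do better by exploiting any of these? Counting cannot answer the question, because $X^{\otimes 2}$ already has more rows than $X$ has entries.

In this paper we prove reductions in the opposite direction. For generic $X$, we show that any good circuit or sparse decomposition for $X^{\otimes k}$ contains a good algorithm for rectangular matrix multiplication.

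Such reductions have concrete consequences because of recent work on the rectangular exponents $\omega(x,y,z)$. Following the bound $\omega\le 9/4$~\cite{Ope26a}, Uzna\'nski~\cite{Uzn26} (see also~\cite{AvdBZ26}) proved the upper bound in the formula
\begin{equation}\tag{$\star$}\label{star}
\omega(x,y,z)=x+y+\frac{\max\{0,\;xz+yz-xy\}^2}{4xyz}\qquad (x,y\ge z>0).
\end{equation}
Matching lower bounds have been announced by OpenAI~\cite{Ope26b} for square products and by Vassilevska Williams~\cite{VW26} for rectangular ones. Our reductions do not depend on these results. We use \eqref{star} only to evaluate exponents, and we list it as an assumption whenever we do.

\section{Our Results}

We work over $\C$. A matrix is \emph{generic} if its entries are algebraically independent over $\mathbb{Q}$; such matrices take the place of the random matrices in~\cite{AY}. We write $T(M)$ for the least number of operations in an arithmetic circuit computing $v\mapsto Mv$. The circuit may have any depth and use any complex constants, so all preprocessing of $M$ is free. We write $R(\langle a,b,c\rangle)$ for the rank of multiplying an $a\times b$ matrix by a $b\times c$ matrix, and $T(a,b,c)$ for the division-free operation count of that product.

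\begin{definition}
For a matrix $M$ with $p$ rows and fewer than $p$ columns, let
\[
\Lambda(M)=\min\Big\{\frac{T(S)}{p-r}\;:\;M=SW,\ S\in\C^{p\times r},\ r<p\Big\}.
\]
\end{definition}

The counting barrier of~\cite{AY} concerns $\Lambda(X)$. Our subject is $\Lambda(X^{\otimes k})$, the leading constant obtained when $k$ levels are merged into one recursive step, and that step is then decomposed and implemented optimally. No charge is made for $W$. Taking $W=I$ gives $T(X^{\otimes k})\ge(t^k-s^k)\Lambda(X^{\otimes k})$, so our bounds on $\Lambda$ are also circuit lower bounds.

\subsection{A Lower Bound for General $k$}

\begin{theorem}\label{thm:general}
Let $X\in\C^{t\times s}$ be generic, with $t\ge2s$ and $2\le k\le s$. Then
\[
\frac{R(\langle t,s,s^{k-1}\rangle)}{(48k^3\ln t)^{k+1}\cdot t^k}\;\le\;\Lambda(X^{\otimes k})\;\le\;\frac{2\,T(t,s,t^{k-1})}{t^k}.
\]
\end{theorem}

The upper bound is the reduction of Alman and Yu. The lower bound meets it when $t$ is close to $s$.

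\begin{corollary}\label{cor:general}
Let $X$ and $k$ be as in Theorem~\ref{thm:general}.
\begin{enumerate}
\item If $k$ is fixed and $t=s^{1+o(1)}$, then $\Lambda(X^{\otimes k})=s^{\omega(1,1,k-1)-k\pm o(1)}$. Assuming \eqref{star}, this is $s^{1/(4(k-1))\pm o(1)}$.
\item Assuming \eqref{star}, we always have $\Lambda(X^{\otimes k})\ge s^{1/(4(k-1))}\,(s/t)^k\,(48k^3\ln t)^{-k-1}$.
\end{enumerate}
\end{corollary}

Thus, under \eqref{star} and for $t=s^{1+o(1)}$, a polynomial barrier survives any fixed number of levels. Part 2 also applies to growing $k$. For $t=2s$ and $k=\lceil(\ln s)^{\varepsilon}\rceil$ with $0<\varepsilon<1/6$, it gives $2^{\Omega((\log s)^{1-\varepsilon})}$, which exceeds the constant of~\cite{AY}. Their bound therefore cannot be extended, with the same number of levels, to all matrices with $t\ge 2s$. This does not contradict their theorem, since \eqref{star} forces $t\ge s^{9/8}$ for square matrix multiplication.

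\subsection{A Sharp Threshold for Two Levels}

Theorem~\ref{thm:general} weakens as $t/s$ grows. For two levels, a different argument finds exactly when the leading constant stops being polynomial.

\begin{theorem}\label{thm:two}
Fix $\beta\ge1$, and let $X\in\C^{t\times s}$ be generic with $t\ge2s$ and $t=s^{\beta+o(1)}$. If $\omega(\beta,1,\beta)=2\beta$, then $\Lambda(X^{\otimes2})\le s^{o(1)}$. Otherwise $\Lambda(X^{\otimes2})\ge s^{\Omega(1)}$.

Assuming \eqref{star}, the threshold is $\beta=2$, and for $s=n^2$ and $t=n^{4-u+o(1)}$ with fixed $0<u\le2$,
\[
n^{u^2/(8+3u)-o(1)}\;\le\;\Lambda(X^{\otimes2})\;\le\;n^{u^2/8+o(1)}.
\]
\end{theorem}

This range includes the shape of every identity for $n\times n$ matrices with at most $n^3$ products.

\subsection{Applying One Level to a Batch}

The algorithm of~\cite{AY} regards the other levels only as a source of $N$ unstructured vectors; that is, it applies $X\otimes I_N$. For such methods we obtain matching bounds for every shape.

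\begin{theorem}\label{thm:batch}
Let $X\in\C^{t\times s}$ be generic with $t\ge2s$, and let $N\ge1$. Then
\[
\frac{R(\langle t,s,N\rangle)}{4(1+\ln (tsN))^2\cdot tN}\;\le\;\Lambda(X\otimes I_N)\;\le\;\frac{2\,T(t,s,N)}{tN}.
\]
In particular, let $s=n^2$ and $t=n^{\tau+o(1)}$ for fixed $\tau\ge2$, and fix $k\ge2$. Assuming \eqref{star},
\[
\Lambda(X\otimes I_{t^{k-1}})=n^{\frac{\max\{0,\,2k-(k-1)\tau\}^2}{8(k-1)}\pm o(1)}.
\]
\end{theorem}

The largest batch that $k$ levels provide is $N=t^{k-1}$. For $\tau=9/4$ and $k\le9$, the exponent above is $(9-k)^2/(128(k-1))$. Under \eqref{star}, nine levels are therefore necessary and sufficient for a batch method to reach a constant of $n^{o(1)}$ on a generic matrix of this shape.

\subsection{Identities and General Tensors}

A generic matrix, like a random one, need not be the encoder of any matrix multiplication identity. Our circuit bounds nevertheless apply to actual identities of nearly minimum length.

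\begin{theorem}\label{thm:identity}
For all $n,m$ and every $t\ge4R(\langle n,n,m\rangle)$, there is an identity for $\langle n,n,m\rangle$ with $t$ products such that any $\lceil t/2\rceil$ rows of its first encoding matrix $X\in\C^{t\times n^2}$ form a generic matrix. Take $t=4R(\langle n,n,m\rangle)$ and assume \eqref{star}. Then:
\begin{enumerate}
\item For $m=\lfloor n^{0.17}\rfloor$ and every fixed $k\ge2$, we have $T(X^{\otimes k})=n^{1/(2(k-1))\pm o(1)}\,t^k$.
\item For $m=n$, we have $T(X^{\otimes2})\ge n^{49/212-o(1)}\,t^2$. For $2\le k\le9$, we also have
\[
T(X\otimes I_{t^{k-1}})=n^{(9-k)^2/(128(k-1))\pm o(1)}\,t^k.
\]
\end{enumerate}
\end{theorem}

These are bounds on executing the given identity. An algorithm for matrix multiplication could of course use a different one. For general tensors we can rule out every algorithm.

\begin{theorem}\label{thm:tensor}
Fix $k\ge2$. If an $s\times s\times s$ tensor $\mathcal{T}$ has rank at most $t$, where $t\ge s$, then the bilinear map $\mathcal{T}^{\otimes k}$ can be computed with $s^{\omega(1,1,k-1)-k+o(1)}\,t^k$ operations. Conversely, for each $s$ there is such a tensor with $t=s$ for which every arithmetic circuit needs $\Omega(s^{\omega(1,1,k-1)-k}\,t^k)$ operations.

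Assuming \eqref{star}, this one tensor needs at least $\frac1{104}\,s^{1/(4(k-1))}\,t^k$ operations for every $2\le k\le s/4$.
\end{theorem}

\subsection{What Remains Open}

We do not determine $\Lambda(X^{\otimes k})$ for every shape. Under \eqref{star}, for $t=s^{1+\delta}$ our results make it polynomial when $4k(k-1)\delta<1$ and subpolynomial when $k\ge1+1/\delta$. For $k\ge3$ the range in between is not settled. In particular, for $s=n^2$ and $t=n^{9/4}$, the cases $3\le k\le8$ are open beyond batch methods. Our proofs also give nothing over a fixed finite field.

\section{Technique Overview}

\subsection{Differentiating with Respect to the Identity}

The constants in a circuit for a generic $X$ can be differentiated with respect to the entries of $X$. Each wire then contributes one rank-one term to the derivative. This use of derivations is a classical idea in algebraic complexity (see~\cite{Str73,BCS97} for background), and we claim no novelty for it. It immediately turns a circuit for $X\otimes I_N$ into a rank bound for $\langle t,s,N\rangle$. Theorem~\ref{thm:tensor} needs little more.

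A factorization $SW$ is harder, since nothing is known about the derivative of $W$. We must discard it by testing only against the left kernel of $S$, which can be a tiny subspace. We compensate by covering the output space with translates of this kernel. The number of translates needed is inversely proportional to $p-r$, which accounts for the denominator in $\Lambda$. This step is a linear-algebraic version of the hole-fixing arguments of~\cite{DWZ23,VXXZ24}.

\subsection{Finding the Right Level}

For $k\ge2$, the left kernel of $S$ may annihilate the entire first derivative of $X^{\otimes k}$. In that case the column space of $S$ contains much more than was asked of it. We therefore examine all the matrices $X^{\otimes i}\otimes I$. For some $i$, the column space of $S$ misses far less of the $i$th matrix than of the previous one. We differentiate at that level, and repair the resulting holes in both the inputs and the outputs.

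\subsection{Cancelling the Preprocessing}

First derivatives of $X^{\otimes2}$ reach only about $ts$ of the $t^2$ output dimensions, which is too few when $t\gg s$. Second derivatives reach all of them: the second derivative of $XVX^{\top}$ contains the product $AVB^{\top}$. However, each constant of the circuit now contributes its own second derivative. This is an arbitrary bilinear form in $A$ and $B$, and it could hold precomputed entries of the answer.

The useful observation is that these forms do not depend on $V$. We run the circuit on many matrices $V$ and cancel each wire's form with a single linear constraint. Once there are twice as many available outputs as wires, a large part of a matrix product survives.

\section{Preliminaries}

\subsection{Matrix Multiplication Tensors}

We regard $\langle a,b,c\rangle$ as the trilinear form $\tr(C^{\top}AB)$ on $\mathcal{A}\times\mathcal{B}\times\mathcal{C}$, where $\mathcal{A}=\C^{a\times b}$, $\mathcal{B}=\C^{b\times c}$ and $\mathcal{C}=\C^{a\times c}$. The rank of a trilinear form is the least number of products of three linear forms, one in each argument, that sum to it. Such a sum is called an identity. Its first encoding matrix has the linear forms in $A$ as its rows.

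The exponent $\omega(x,y,z)$ is defined by $R(\langle\lceil n^x\rceil,\lceil n^y\rceil,\lceil n^z\rceil\rangle)=n^{\omega(x,y,z)+o(1)}$. We use the following standard facts~\cite{LR83,BCS97}. The operation count has the same exponent as the rank. The function $\omega$ is symmetric, continuous and homogeneous of degree one. Rank is submultiplicative, so
\begin{equation}\label{eq:fekete}
\ln R(\langle a,b,c\rangle)\ge\omega(\ln a,\ln b,\ln c).
\end{equation}
Finally, multiplying one of $a,b,c$ by an integer multiplies the rank by at most that integer.

Two cases of \eqref{star} will be used repeatedly:
\begin{equation}\label{eq:cases}
\omega(z,z,x)=x+z+\frac{z^2}{4x},\qquad \omega(x,z,x)=2x+\frac{\max\{0,2z-x\}^2}{4z}\qquad(x\ge z>0).
\end{equation}

\subsection{Circuits}

Circuits have fan-in two and use $+,-,\times,\div$. The next lemma is the usual reduction to linear circuits.

\begin{lemma}\label{lem:circuit}
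Suppose a circuit with $w$ operations is evaluated at a point where no division by zero occurs. Let $S$ be the Jacobian there of its outputs with respect to some of its inputs. Then
\[
S=PGQ,\qquad G=(I-H)^{-1},
\]
where $P,Q$ are $0/1$ matrices and $H$ is strictly lower triangular with $L\le2w$ nonzero entries. In particular, every matrix $S$ has this form with $L\le2T(S)$.
\end{lemma}

\begin{proof}
List the inputs and gates in topological order, and let $Y$ have their gradients as rows. By the chain rule, the gradient of a gate is a linear combination of the gradients of its two operands. Hence $Y=HY+Q$, where $Q$ marks the chosen inputs, and $S=PY$, where $P$ selects the outputs.
\end{proof}

We call the nonzero entries $h_1,\dots,h_L$ of $H$ \emph{wires}. Wire $e$ lies in row $e^+$ and column $e^-$. For a vector $c$ indexed by the rows of $S$, let $\gamma_e(c)$ be coordinate $e^+$ of $c^{\top}PG$. This is a linear form in $c$.

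\subsection{Upper Bounds}

For completeness we record the reduction of Alman and Yu~\cite[Lemma 6.1]{AY} in the form we need.

\begin{lemma}\label{lem:upper}
For every $X\in\C^{t\times s}$ with $t\ge2s$,
\[
\Lambda(X\otimes I_N)\le\frac{2T(t,s,N)}{tN},\qquad \Lambda(X^{\otimes k})\le\Lambda(X\otimes I_{t^{k-1}}),\qquad T(X^{\otimes k})\le k\,T(t,s,t^{k-1}).
\]
\end{lemma}

\begin{proof}
Applying $X\otimes I_N$ is a $t\times s\times N$ product, and $tN-sN\ge tN/2$. The second bound follows from $X^{\otimes k}=(X\otimes I_{t^{k-1}})(I_s\otimes X^{\otimes(k-1)})$. For the third, apply the $k$ factors in turn. Each acts on at most $t^{k-1}$ vectors.
\end{proof}

\section{From Circuits to Rank Bounds}

\subsection{Derivations}

Let $X\in\C^{t\times s}$ be generic, and extend its entries to a transcendence basis of $\C$ over $\mathbb{Q}$. For each position $\mu\in[t]\times[s]$, the partial derivative with respect to $X_\mu$ is a derivation of the field generated by this basis. In characteristic zero, derivations extend to algebraic extensions. We thus obtain derivations $\partial_\mu:\C\to\C$ that vanish on $\mathbb{Q}$ and satisfy $\partial_\mu X_\nu=1$ if $\mu=\nu$ and $\partial_\mu X_\nu=0$ otherwise.

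We apply these to vectors and matrices entrywise. For $A,B\in\C^{t\times s}$, set
\[
D_Az=\sum_\mu A_\mu\,\partial_\mu z,\qquad D_{A,B}\,z=\sum_{\mu,\nu}A_\mu B_\nu\,\partial_\mu\partial_\nu z.
\]
For a fixed $z\in\C$, these are a linear form in $A$ and a bilinear form in $(A,B)$, respectively. We have $D_AX=A$ and $D_{A,B}X=0$.

\begin{lemma}\label{lem:first}
Let $M$ and $S$ be matrices with the same number of rows. Define
\[
K'=\{c:c^{\top}S=0,\ c^{\top}M=0\},\qquad \mathcal{V}=\{v:Mv\text{ lies in the column space of }S\}.
\]
Then the form $c^{\top}(D_AM)v$, restricted to $(A,v,c)\in\C^{t\times s}\times\mathcal{V}\times K'$, has rank at most $2T(S)$.
\end{lemma}

\begin{proof}
Write $S=PGQ$ as in Lemma~\ref{lem:circuit}. Differentiating $(I-H)G=I$ gives $D_AG=G(D_AH)G$. Hence, for all vectors $c$ and $z$,
\begin{equation}\label{eq:first}
c^{\top}(D_AS)z=\sum_{e=1}^L(D_Ah_e)\cdot(GQz)_{e^-}\cdot\gamma_e(c).
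\end{equation}
Let the columns of $\Phi$ be a basis of $\mathcal{V}$, and choose $W'$ with $M\Phi=SW'$. Then
\[
(D_AM)\Phi+M(D_A\Phi)=(D_AS)W'+S(D_AW').
\]
For $c\in K'$ this gives $c^{\top}(D_AM)\Phi=c^{\top}(D_AS)W'$. By \eqref{eq:first}, the latter has rank at most $L\le 2T(S)$ as a trilinear form.
\end{proof}

\subsection{Filling Holes}

\begin{lemma}\label{lem:holes}
Let $\ell\ge1+\ln(abc)$. Suppose that $\langle a,b,c\rangle$, restricted to $\mathcal{A}\times\mathcal{B}'\times\mathcal{C}'$, has rank at most $L$. Here $\mathcal{B}'\subseteq\mathcal{B}$ has codimension at most $d$, and $\mathcal{C}'\subseteq\mathcal{C}$ has dimension $\kappa>0$. If $2\ell ad\le b\kappa$, then
\[
R(\langle a,b,c\rangle)\le2\ell^2L\cdot\frac{ac}{\kappa}.
\]
\end{lemma}

\begin{proof}
For unitary matrices $U_1,U_2,U_3$ of sizes $a,b,c$, the map
\[
(A,B,C)\mapsto(U_1AU_2^{-1},\;U_2BU_3^{-1},\;U_1^{-\top}CU_3^{\top})
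\]
preserves the form. These symmetries act unitarily and irreducibly on each of $\mathcal{B}$ and $\mathcal{C}$.

We first claim that if $E$ is a nonzero subspace of one of these two spaces, and that space has dimension $D$, then at most $\ell D/\dim E$ translates of $E$ span it. Let $F$ be the span of the translates chosen so far, and write $\Pi$ for orthogonal projections. For a Haar-random symmetry $\sigma$, Schur's lemma gives $\mathbb{E}\,\Pi_{\sigma E}=(\dim E/D)I$. Therefore
\[
\mathbb{E}\,\tr(\Pi_{\sigma E}\Pi_{F^\perp}\Pi_{\sigma E})=\frac{\dim E}{D}\codim F.
\]
The operator inside the trace has eigenvalues in $[0,1]$, so its trace is at most its rank, which is $\dim(F+\sigma E)-\dim F$. Some translate thus multiplies $\codim F$ by at most $1-\dim E/D$. After $\lfloor(D/\dim E)\ln D\rfloor+1$ steps, the codimension is less than $1$. This proves the claim.

Now choose $\sigma_1,\dots,\sigma_\nu$ with $\nu\le\ell ac/\kappa$ and $\sum_i\sigma_i\mathcal{C}'=\mathcal{C}$. The space $\mathcal{B}''=\bigcap_i\sigma_i\mathcal{B}'$ has codimension at most $\nu d\le bc/2$. On each $\mathcal{A}\times\mathcal{B}''\times\sigma_i\mathcal{C}'$ the form has rank at most $L$. The identity map of $\mathcal{C}$ is a sum of linear maps into the spaces $\sigma_i\mathcal{C}'$, so the form has rank at most $\nu L$ on $\mathcal{A}\times\mathcal{B}''\times\mathcal{C}$.

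Finally, at most $2\ell$ translates of $\mathcal{B}''$ span $\mathcal{B}$. The same argument gives rank at most $2\ell\nu L$ on the whole space.
\end{proof}

\section{Lower Bounds via Rectangular MM}

In each proof below, we fix a factorization $SW$ attaining the value $\Lambda$ under consideration, and let $K=\{c:c^{\top}S=0\}$. Since $\dim K\ge p-r>0$,
\begin{equation}\label{eq:budget}
T(S)\le\Lambda\cdot\dim K.
\end{equation}
The upper bounds in all three theorems come from Lemma~\ref{lem:upper}.

\subsection{One Level and a Batch}

\begin{proof}[Proof of Theorem~\ref{thm:batch}]
Apply Lemma~\ref{lem:first} to $M=X\otimes I_N=SW$. Here $K'=K$, the space $\mathcal{V}$ is the whole input space, and $D_AM=A\otimes I_N$. Hence $\langle t,s,N\rangle$, with its third argument restricted to $K$, has rank at most $2T(S)$.

Lemma~\ref{lem:holes} with $d=0$ and $\ell=1+\ln(tsN)$, together with \eqref{eq:budget}, gives $R(\langle t,s,N\rangle)\le4\ell^2\Lambda\,tN$. For the last statement, put $(x,y,z)=((k-1)\tau,\tau,2)$ in \eqref{star}.
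\end{proof}

\subsection{General $k$}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Let $X^{\otimes k}=SW$. For $0\le i\le k$, define
\[
M_i=X^{\otimes i}\otimes I_{t^{k-i}},\qquad K_i=\{c\in K:c^{\top}M_i=0\},\qquad d_i=\dim K-\dim K_i.
\]
The column spaces of the $M_i$ decrease, so $0=K_0\subseteq K_1\subseteq\dots\subseteq K_k=K$. In particular, $d_0=\dim K$ and $d_k=0$.

\emph{Choosing the level.} Put $\ell=2k\ln t$ and $\rho=8k^2\ell t/s$. Let $i\ge1$ be the least index with $d_{i-1}\ge\rho d_i$; one exists because $d_k=0$. By minimality,
\begin{equation}\label{eq:level}
d_{i-1}\ge d_0/\rho^{i-1}>0.
\end{equation}
Let $\mathcal{V}$ be the space of $v$ such that $M_iv$ lies in the column space of $S$. Equivalently, $c^{\top}M_iv=0$ for all $c\in K$. The pairing $(c,v)\mapsto c^{\top}M_iv$ with $c\in K$ has rank $d_i$, so $\codim\mathcal{V}=d_i$. By Lemma~\ref{lem:first}, the form
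\begin{equation}\label{eq:sum}
c^{\top}(D_AM_i)v=\sum_{j=1}^i c^{\top}\big(X^{\otimes(j-1)}\otimes A\otimes X^{\otimes(i-j)}\otimes I_{t^{k-i}}\big)v
\end{equation}
has rank at most $2T(S)$ for $v\in\mathcal{V}$ and $c\in K_i$.

\emph{Isolating one product.} Partition $[s]$ into $k$ blocks $J_1,\dots,J_k$, each of size $\lfloor s/k\rfloor$ or $\lceil s/k\rceil$. Let $X_q$ be $X$ with the columns in $J_q$ deleted, and define
\[
\pi_q(c)=\big(X_q^{\otimes(i-1)}\otimes I_{t^{k-i+1}}\big)^{\top}c.
\]
A word in $[s]^{i-1}$ has fewer than $k$ letters, so it avoids some block. Every column of $M_{i-1}$ is therefore a column of one of the $k$ matrices in parentheses. It follows that the common kernel of the maps $\pi_q$ on $K_i$ is $K_{i-1}$. Fix $q$ such that
\begin{equation}\label{eq:kappa}
\kappa:=\dim\pi_q(K_i)\ge\frac{d_{i-1}-d_i}{k}\ge\frac{d_{i-1}}{2k}.
\end{equation}

Let $b=|J_q|$ and $N=(s-b)^{i-1}t^{k-i}$. Restrict $A$ to be supported on the columns in $J_q$, and restrict $v$ to be supported on $([s]\setminus J_q)^{i-1}\times J_q\times[t]^{k-i}$. All terms of \eqref{eq:sum} with $j<i$ then vanish. The remaining term is $\pi_q(c)^{\top}(I\otimes A\otimes I)v$, with $A$ viewed as a $t\times b$ matrix.

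This is the tensor $\langle t,b,N\rangle$. Its second argument is restricted to a subspace of codimension at most $d_i$, and its third to $\pi_q(K_i)$. Choosing a linear section of $\pi_q$ on that image shows that this restriction has rank at most $2T(S)$.

\emph{Filling the holes.} Since $tbN\le t^{k+1}$ and $t\ge4$, we have $\ell\ge1+\ln(tbN)$. Since $b\ge s/(2k)$, inequality \eqref{eq:kappa} gives
\[
b\kappa\ge\frac{s}{2k}\cdot\frac{\rho d_i}{2k}=2\ell td_i.
\]
So Lemma~\ref{lem:holes} applies. Using \eqref{eq:budget}, \eqref{eq:level} and \eqref{eq:kappa}, and then $N\le s^{i-1}t^{k-i}$, we get
\[
R(\langle t,b,N\rangle)\le\frac{4\ell^2\,T(S)\,tN}{\kappa}\le8k\ell^2\Lambda\cdot tN\rho^{i-1}\le8k\ell^2(8k^2\ell)^{k-1}\Lambda\,t^k.
\]
Finally, $b\le\lceil s/2\rceil\le2s/3$, so $s^{k-1}\le3^{k-1}N$. Together with $s\le2kb$, this gives
\[
R(\langle t,s,s^{k-1}\rangle)\le2k\cdot3^{k-1}R(\langle t,b,N\rangle)\le(24k^2\ell)^{k+1}\Lambda\,t^k.\qedhere
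\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:general}]
For fixed $k$ and $t=s^{1+o(1)}$, both sides of Theorem~\ref{thm:general} are $s^{\omega(1,1,k-1)-k\pm o(1)}$. In general, \eqref{eq:fekete} gives $R(\langle t,s,s^{k-1}\rangle)\ge s^{\omega(1,1,k-1)}$. Under \eqref{star}, we have $\omega(1,1,k-1)=k+1/(4(k-1))$ by \eqref{eq:cases}.
\end{proof}

\subsection{Two Levels}

\begin{lemma}\label{lem:second}
Let $X\in\C^{t\times s}$ be generic with $t\ge2s$, and let $\ell=1+5\ln t$. For every integer $1\le g\le s/2$,
\[
\Lambda(X^{\otimes2})\ge\min\Big\{\frac{g^2}{4},\ \frac{R(\langle gt,\lfloor s/(2g)\rfloor,gt\rangle)}{16\,\ell^2(gt)^2}\Big\}.
\]
\end{lemma}

\begin{proof}
Assume $\Lambda\le g^2/4$. Let $X^{\otimes2}=SW$, and write $S=PGQ$ with $L$ wires. By \eqref{eq:budget},
\[
L\le2\Lambda\dim K\le\tfrac12g^2\dim K.
\]

\emph{The second derivative.} For an integer vector $v\in\C^s\otimes\C^s$, let $y=GQWv$. Then $Py=X^{\otimes2}v$ and $y=Hy+QWv$. Differentiating the last equation twice gives
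\[
(I-H)D_{A,B}\,y=(D_AH)(D_By)+(D_BH)(D_Ay)+(D_{A,B}H)y+Q\,D_{A,B}(Wv).
\]
Multiply on the left by $c^{\top}PG$, where $c\in K$. The last term disappears because $c^{\top}PGQ=0$. Also $PD_{A,B}\,y=(A\otimes B+B\otimes A)v$. Hence
\begin{equation}\label{eq:second}
c^{\top}(A\otimes B+B\otimes A)v=\sum_{e=1}^L\gamma_e(c)\Big[(D_Ah_e)(D_By_{e^-})+(D_Ay_{e^-})(D_Bh_e)+(D_{A,B}h_e)\,y_{e^-}\Big].
\end{equation}
The first two terms in the bracket give rank-one forms in $(A,B,c)$. In the third, the bilinear form $D_{A,B}h_e$ may have large rank, but it is the same for every $v$.

\emph{Choosing the inputs.} Let $b=\lfloor s/(2g)\rfloor$. Pick $2g$ disjoint blocks $J_1,\dots,J_g,J'_1,\dots,J'_g\subseteq[s]$ of size $b$. Restrict $A$ to be supported on the columns in $\bigcup_iJ_i$, and call its blocks $A_1,\dots,A_g\in\C^{t\times b}$. Likewise restrict $B$ to $\bigcup_jJ'_j$, with blocks $B_1,\dots,B_g$.

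For $i,j\in[g]$, let $v^{ij}\in\C^s\otimes\C^s$ be the indicator vector of the order-preserving matching between $J_i$ and $J'_j$. Let $y^{ij}$ be the corresponding vector $y$. Identifying $\C^t\otimes\C^t$ with $t\times t$ matrices, we have
\[
(A\otimes B)v^{ij}=A_iB_j^{\top},\qquad(B\otimes A)v^{ij}=0.
\]
Now sum \eqref{eq:second} over all $i,j$, using $v=v^{ij}$ and a separate vector $c^{ij}\in K$ for each pair. The left side is the tensor $\langle gt,b,gt\rangle$. Its first matrix stacks the $A_i$, its second places the $B_j^{\top}$ side by side, and its third is the block matrix $(c^{ij})\in K^{g\times g}$.

\emph{Cancelling the third term.} Let $\mathcal{C}'\subseteq K^{g\times g}$ be defined by the $L$ linear equations
\[
\sum_{i,j}\gamma_e(c^{ij})\,y^{ij}_{e^-}=0\qquad(1\le e\le L).
\]
Then $\dim\mathcal{C}'\ge g^2\dim K-L\ge\frac12g^2\dim K$. On $\mathcal{C}'$, the coefficient of each $D_{A,B}h_e$ vanishes, and at most $2g^2L$ rank-one terms remain. Since $(gt)^2b\le t^5$, we may apply Lemma~\ref{lem:holes} with $d=0$ to get
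\[
R(\langle gt,b,gt\rangle)\le2\ell^2\cdot2g^2L\cdot\frac{(gt)^2}{\frac12g^2\dim K}\le16\,\ell^2\Lambda\,(gt)^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Lemma~\ref{lem:upper} gives $\Lambda(X^{\otimes2})\le s^{\omega(\beta,1,\beta)-2\beta+o(1)}$. This proves the first claim and, by \eqref{eq:cases}, the upper bound $n^{u^2/8+o(1)}$.

If $\omega(\beta,1,\beta)>2\beta$, then by continuity there is a fixed $0<\eta<1$ with
\[
\omega(\beta+\eta,1-\eta,\beta+\eta)-2(\beta+\eta)\ge2\eta.
\]
Lemma~\ref{lem:second} with $g=\lceil s^{\eta}\rceil$ then gives $\Lambda(X^{\otimes2})\ge s^{2\eta-o(1)}$. Under \eqref{star}, equation \eqref{eq:cases} shows that this case occurs exactly when $\beta<2$.

For the explicit bound, let $\theta=u^2/(8+3u)$ and $g=\lceil n^{\theta/2}\rceil$. Note that $\theta<u/3$. Apply \eqref{eq:cases} with $x=4-u+\theta/2$ and $z=2-\theta/2$ to get
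\[
\omega(x,z,x)-2x=\frac{(u-3\theta/2)^2}{8-2\theta}\ge\frac{u^2-3u\theta}{8}=\theta.
\]
Both quantities in Lemma~\ref{lem:second} are therefore at least $n^{\theta-o(1)}$.
\end{proof}

\section{Applications}

\subsection{Matrix Multiplication Identities}

We randomize a given identity by polynomial interpolation, in the manner of packed secret sharing~\cite{FY92}.

\begin{proof}[Proof of Theorem~\ref{thm:identity}]
Let $R=R(\langle n,n,m\rangle)$, and take an identity $\sum_{i=1}^Ra_i(A)b_i(B)c_i(C)$. Let $\mathbb{F}$ be the subfield of $\C$ generated by its coefficients. Choose distinct rationals $\xi_1,\dots,\xi_R,\eta_1,\dots,\eta_t$. Let $\lambda_1,\dots,\lambda_R$ be the Lagrange polynomials for the points $\xi_i$, and put $g=t-2R+1$. Define
\[
a(z)=\sum_{i=1}^R\lambda_i(z)a_i+\prod_{i=1}^R(z-\xi_i)\cdot\sum_{j=0}^{g-1}z^jf_j,\qquad b(z)=\sum_{i=1}^R\lambda_i(z)b_i.
\]
Here the $f_j$ are linear forms in $A$ whose $gn^2$ coefficients are algebraically independent over $\mathbb{F}$.

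The product $a(z)b(z)$ has degree at most $2R+g-2=t-1$, and it equals $a_ib_i$ at $z=\xi_i$. Each $a_ib_i$ is therefore a linear combination of the $t$ products $a(\eta_j)b(\eta_j)$. Substituting gives an identity with $t$ products, whose first encoding matrix $X$ has rows $a(\eta_j)$.

By the Vandermonde determinant, any $g$ of these rows are obtained from $f_0,\dots,f_{g-1}$ by an invertible affine map over $\mathbb{F}$. Their entries are thus algebraically independent. Since $g\ge\lceil t/2\rceil$, the first claim follows.

Let $X'$ consist of $t'=\lceil t/2\rceil$ rows of $X$. We have $t'\ge2R\ge2n^2$. Deleting rows does not increase $T$, so
\[
T(X^{\otimes k})\ge\tfrac12(t')^k\,\Lambda\big((X')^{\otimes k}\big),\qquad T(X\otimes I_N)\ge\tfrac12t'N\,\Lambda(X'\otimes I_N).
\]
For $m=\lfloor n^{0.17}\rfloor$, Coppersmith~\cite{Cop82} proved $R=O(n^2\log^2n)$, so part 1 follows from Corollary~\ref{cor:general} and Lemma~\ref{lem:upper}. For $m=n$ we have $t=n^{9/4+o(1)}$. Theorem~\ref{thm:two} with $u=7/4$ gives the exponent $49/212$. Theorem~\ref{thm:batch} and the bound $T(X\otimes I_N)\le T(t,n^2,N)$ give the last statement.
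\end{proof}

\subsection{Powers of General Tensors}

\begin{proof}[Proof of Theorem~\ref{thm:tensor}]
For the upper bound, apply the two encoders and the decoder one level at a time. Each of the $3k$ steps applies a $t\times s$ or $s\times t$ matrix to at most $t^{k-1}$ vectors. Such a step splits into at most $\lceil t/s\rceil^k$ products of shape $\langle s,s,s^{k-1}\rangle$ and $O(t^k)$ further additions.

For the lower bound, let $X\in\C^{s\times s}$ be generic, and take
\[
\mathcal{T}=\sum_{i=1}^s(Xx)_i\,y_i\,z_i.
\]
This tensor has rank $s$. The bilinear map $\mathcal{T}^{\otimes k}$ sends $(x,y)$ to the entrywise product of $X^{\otimes k}x$ and $y$.

Suppose a circuit with $w$ operations computes it. Choose a point with nonzero rational coordinates at which the circuit is defined. The Jacobian with respect to $x$ there is $S=\Delta X^{\otimes k}$, where $\Delta$ is an invertible rational diagonal matrix. By Lemma~\ref{lem:circuit} and the calculation \eqref{eq:first}, the bilinear map $(A,v)\mapsto(D_AS)v$ has rank at most $2w$. Replacing $A$ by $XA$ and multiplying by $S^{-1}$, we find that the same holds for
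\[
(A,v)\mapsto\sum_{j=1}^k\big(I_s^{\otimes(j-1)}\otimes A\otimes I_s^{\otimes(k-j)}\big)v.
\]

Assume $s\ge4k$, and let $a=\lfloor s/(2k)\rfloor$. Choose disjoint sets $J,J'\subseteq[s]$ of size $a$, and restrict $A$ to be supported on $J'\times J$. Restrict $v$ to be supported on the words with exactly one letter in $J$ and none in $J'$. The map now replaces that letter by a letter of $J'$, using the matrix $A$. It does so independently for each position of that letter and each choice of the remaining letters. Hence
\[
2w\ge R(\langle a,a,N\rangle),\qquad N=k(s-2a)^{k-1}.
\]
We have $a\ge s/(4k)$ and $ks^{k-1}/e\le N\le ks^{k-1}$. For fixed $k$, it follows that $w=\Omega(R(\langle s,s,s^{k-1}\rangle))$, which is $\Omega(s^{\omega(1,1,k-1)})$ by \eqref{eq:fekete}.

Now assume \eqref{star}, and write $\sigma=\ln s$ and $\mu=\ln(4k)\le\sigma$. By \eqref{eq:fekete} and \eqref{eq:cases},
\[
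2w\ge aN\exp\Big(\frac{(\ln a)^2}{4\ln N}\Big)\ge\frac{s^k}{4e}\exp\Big(\frac{(\sigma-\mu)^2}{4(k-1)(\sigma+\mu)}\Big)\ge\frac{s^k}{4e}\exp\Big(\frac{\sigma-3\mu}{4(k-1)}\Big).
\]
For $k\ge2$ we have $(4k)^{3/(4(k-1))}\le8^{3/4}$, and $4e\cdot8^{3/4}<52$. Therefore $w\ge s^{k+1/(4(k-1))}/104$.
\end{proof}

\end{document}
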